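\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\subj}[1]{\par\noindent{\bf Mathematics Subject Classification 2020: }#1.}
\newcommand{\keyw}[1]{\par\noindent{\bf Keywords: }#1.}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\a{\alpha}
\def\g{\gamma}
\def\l{\lambda}
\def\e{\epsilon}
\def\R{\mathbb R}
\def\LD{{^CD_{a+}^{\a,\psi}}}
\def\fp{\operatorname{f.p.}}

\begin{document}

\title{Transversality conditions and resonant orders for fractional variational problems with free terminal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variational problems with a Caputo derivative of order $\a\in(0,1)$ with respect to a function $\psi$, a free terminal time, and an arbitrary terminal cost or constraint. At a $C^1$ minimizer the terminal multiplier is always zero. We therefore treat minimizers whose fractional derivative lies in $L^r$, $\a r>1$, and may be unbounded. The Lagrangian is strictly convex in the derivative and has growth $r$, and its Hamiltonian satisfies derivative bounds for large momenta. We prove the Euler--Lagrange equation and a transversality condition when $\psi'$ and the Hamiltonian are H\"older continuous in time with exponent greater than $(1-\a)r/(r-1)$. This threshold is sharp. If the Hamiltonian also has an expansion in homogeneous terms, the condition is the classical one, read as a Hadamard finite part, plus an explicit correction that can occur only at resonant orders. For quadratic Lagrangians and $\a>1/2$, the uncorrected condition is valid in general exactly when $\a$ is not one of $\frac34,\frac23,\frac58,\ldots,\frac{N+1}{2N},\ldots$
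\end{abstract}

\subj{26A33, 49K05, 49K21}

\keyw{Fractional calculus, Euler--Lagrange equation, transversality condition, free terminal time, Hadamard finite part}

\section{Introduction}

Throughout, $\a\in(0,1)$, $\psi\in C^1[a,b]$ satisfies $\psi'>0$, and trajectories take values in $\R^n$. Put $k(s):=s^{\a-1}/\Gamma(\a)$ for $s>0$ and $k(s):=0$ for $s\le0$. The fractional integrals with respect to $\psi$ are (see \cite{Samko})
$$I_{a+}^{\a,\psi}u(t):=\int_a^t k(\psi(t)-\psi(\tau))u(\tau)\psi'(\tau)\,d\tau,\qquad
I_{T-}^{\a,\psi}u(t):=\int_t^T k(\psi(\tau)-\psi(t))u(\tau)\psi'(\tau)\,d\tau.$$
The left Caputo and right Riemann--Liouville derivatives are
$$\LD x:=\frac1{\psi'}\frac{d}{dt}I_{a+}^{1-\a,\psi}(x-x(a)),\qquad D_{T-}^{\a,\psi}p:=-\frac1{\psi'}\frac{d}{dt}I_{T-}^{1-\a,\psi}p.$$
In particular, $x=x_a+I_{a+}^{\a,\psi}u$ has Caputo derivative $u$. With $[x](t):=(t,x(t),\LD x(t))$, we consider the minimization of
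\begin{equation}\label{J}
J(x,T):=S(x,T)+g(T,x(T)),\qquad S(x,T):=\int_a^TL[x](t)\,dt,\qquad x(a)=x_a,
\end{equation}
where $T$ is free and $g:[a,b]\times\R^n\to\R\cup\{+\infty\}$ is arbitrary. Infinite values of $g$ describe terminal constraints.

Almeida \cite[Theorem 2]{Almeida} treats $g=0$, $n=1$ and $x\in C^1[a,b]$. Put $p:=\partial_3L[x^*]/\psi'$ at a minimizer $(x^*,T^*)$. Assuming that $D_{T^*-}^{\a,\psi}p$ exists and is continuous, he obtains
\begin{equation}\label{EL}
\partial_2L[x^*](t)+\psi'(t)\,D_{T^*-}^{\a,\psi}p(t)=0,
\end{equation}
together with $\mu=0$ and $L[x^*](T^*)=0$, where $\mu$ is the value of $I_{T^*-}^{1-\a,\psi}p$ at $T^*$. For smooth $g$ and $\psi(t)=t$, again in the class $C^1$, Almeida and Malinowska \cite[Theorem 1]{AM} give the conditions
\begin{equation}\label{classical}
L[x^*](T^*)-\mu\cdot {x^*}'(T^*)+\partial_1g=0,\qquad \mu+\partial_2g=0.
\end{equation}
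Related conditions appear in \cite{Agrawal,Pooseh}.

However, a bounded $p$ forces $\mu=0$, so the class $C^1$ excludes every problem in which the terminal data exert a force. This obstruction is known for a fixed terminal time \cite{Ferreira,Yusubov}. The fixed-time theory in \cite{BB,BF,Ferreira,Yusubov} keeps the fractional derivative bounded and allows a singular weight in the cost. For the unweighted functional \eqref{J}, minimizers with $\mu\ne0$ do exist, but their fractional derivative is unbounded. Typically $L[x^*](t)\to\infty$ as $t\to T^*$ and ${x^*}'(T^*)$ does not exist, so the first equation in \eqref{classical} has no meaning. We determine what replaces it. To our knowledge, this has not been done before.

Our method starts from a change of the time variable. For Volterra equations with smooth kernels and bounded controls, this classical device is known to produce integral terms in the transversality condition \cite{Vega,DO}, and the energy \eqref{energy} below contains terms of that kind. Here these terms diverge, as does the Hamiltonian, and the data need not be differentiable in time. Reading a boundary term from a singular expansion is also the idea behind the fractional Pohozaev identity \cite{RS}. We use the following theorem of Hardy and Littlewood \cite[Theorem 3.1]{Samko}.

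\begin{theorem}\label{HL}
Let $\psi(t)=t$, $0\le\beta<1$ and $\a+\beta\ne1$. On a compact interval, the left or right integral of order $\a$ maps $C^\beta$ functions vanishing at its base point boundedly into $C^{\min\{1,\a+\beta\}}$. In this statement the exponent $1$ means Lipschitz continuity.
\end{theorem}

Section \ref{sec:C1} revisits the class $C^1$. Section \ref{sec:ext} contains the main theorem, for convex Lagrangians of growth $r>1/\a$ under the regularity hypothesis (H2). In Section \ref{sec:fp}, under a further homogeneity hypothesis, we compare the new condition with \eqref{classical} and find the resonant orders. Section \ref{sec:suff} deals with existence and sufficiency. The examples of Section \ref{sec:ex} show that the H\"older threshold is sharp, and that the resonances do occur for quadratic and power-type Lagrangians.

\section{Main results}

Local minima are always assumed to have finite cost. We write $\zeta\in\partial g(z)$ for the Fr\'echet subdifferential, which means that $g(z')\ge g(z)+\zeta\cdot(z'-z)-o(|z'-z|)$ as $z'\to z$. If $g$ is differentiable at $z$, this says $\zeta=\nabla g(z)$.

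The substitution $\tau=\psi(t)-\psi(a)$ turns \eqref{J} into a problem with $a=0$, $\psi(\tau)=\tau$ and Lagrangian $L/\psi'$. It preserves $p$ and $\mu$, and it divides time derivatives at $T^*$ by $\psi'(T^*)$. All proofs are written in this normalization. In them we drop the stars, write $I^\a$ for $I^{\a,\psi}_{0+}$, and put
$$u:=\LD x,\qquad L_x:=\partial_2L[x],\qquad s:=T-t.$$

\subsection{Fundamental problem}\label{sec:C1}

We begin with an elementary result under the hypotheses on $L$ and $\psi$ used in \cite{Almeida}. Its first part follows the Du Bois-Reymond argument of \cite{Ferreira,Yusubov}.

\begin{theorem}\label{teo:C1}
Let $L$, $\partial_2L$ and $\partial_3L$ be continuous. Let $(x^*,T^*)$, with $a<T^*<b$, be a local minimum of $J$ over $x\in C^1[a,b]$, for the norm $\max|x|+\max|\LD x|+|T|$. Then $D_{T^*-}^{\a,\psi}p$ exists and is continuous on $[a,T^*]$, equation \eqref{EL} holds, and
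$$\mu=0,\qquad \partial_3L[x^*](T^*)=0,\qquad \big(-L[x^*](T^*),0\big)\in\partial g(T^*,x^*(T^*)).$$
\end{theorem}

\begin{proof}
The first variation of $S$ in the direction $I^\a v$ is $\int_0^T(p+I^\a_{T-}L_x)\cdot v\,dt$. If $v\in C_c^\infty(0,T)$, then $I^\a v\in C^1[0,b]$, and the terminal point is unchanged when $\int_0^Tk(s)v\,dt=0$. Hence $p+I^\a_{T-}L_x$ is a constant vector times $k(s)$. Being bounded, it vanishes. Thus $p(T)=0$ and $I^{1-\a}_{T-}p(t)=-\int_t^TL_x\,d\tau$, which gives \eqref{EL} and $\mu=0$.

Given $(T',y)$ near $(T,x(T))$, the trajectory $x(t)+ct$ with $c=(y-x(T'))/T'$ reaches $y$ at time $T'$. Since the first variation vanishes, its action is
$$S(x,T)+L[x](T)(T'-T)+o(|T'-T|+|y-x(T)|).$$
Minimality now gives the inclusion.
\end{proof}

For $g=0$ this is \cite[Theorem 2]{Almeida} at an interior terminal time, without the assumption on $D_{T^*-}^{\a,\psi}p$. It also shows that no such $C^1$ minimizer exists if $g$ is differentiable and $\partial_2g$ never vanishes.

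\subsection{An extension to unbounded derivatives}\label{sec:ext}

Fix $r>1/\a$ and put
$$q:=\frac r{r-1},\qquad \g:=1-(1-\a)q\in(0,\a).$$
The condition $r>1/\a$ says that $k$ is locally in $L^q$, that is, that $x(T)$ depends continuously on $\LD x\in L^r$.

\begin{definition}
A pair $(x,T)$, with $T\in(a,b]$, is admissible if $x=x_a+I_{a+}^{\a,\psi}u$ on $[a,T]$ for some $u\in L^r(a,T)$. The distance between two pairs is $\|u-\tilde u\|_{L^r(a,b)}+|T-\tilde T|$, where $u$ and $\tilde u$ are extended by zero.
\end{definition}

Let $H(t,x,p):=\sup_u\{p\cdot u-L(t,x,u)\}$. In the following hypotheses $x$ ranges over an arbitrary bounded set, on which the constants may depend.
\begin{enumerate}
\item[(H1)] $L$, $\partial_2L$ and $\partial_3L$ are continuous, $L$ is strictly convex in $u$, and, with $c>0$,
$$L\ge c|u|^r-C,\qquad |L|+|\partial_2L|\le C(1+|u|^r),\qquad|\partial_3L|\le C(1+|u|^{r-1}).$$
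\item[(H2)] There is $\sigma\in(1-\g,1)$ such that $\psi'\in C^\sigma[a,b]$ and, for large $|p|$, the function $H$ is of class $C^3$ in $(x,p)$ with
$$\|\partial_x^i\partial_p^jH(\cdot,x,p)\|_{C^\sigma[a,b]}\le C|p|^{q-j},\qquad i+j\le3.$$
\end{enumerate}
The normalized Hamiltonian is $H(t,x,\psi'(t)p)/\psi'(t)$. It satisfies the same bounds for $i+j\le2$, which is all that we use. By (H1), $H_x$ and $H_p$ are continuous everywhere, and $u=H_p$ and $L_x=-H_x$ along a trajectory.

Given $(x^*,T^*)$ and $\mu\in\R^n$, put $u:=\LD x^*$ and $p:=\partial_3L[x^*]/\psi'$. For $a<t<\tau\le T^*$ define
\begin{align}
M_t(\tau)&:=\int_a^tk'(\psi(\tau)-\psi(\rho))u(\rho)\psi'(\rho)\,d\rho,\notag\\
e(t)&:=\frac{L[x^*](t)}{\psi'(t)}-p(t)\cdot u(t)+\int_t^{T^*}\partial_2L[x^*](\tau)\cdot M_t(\tau)\,d\tau-\mu\cdot M_t(T^*).\label{energy}
\end{align}

\begin{theorem}\label{teo:main}
Assume (H1) and (H2). Let $(x^*,T^*)$, with $T^*<b$, be a local minimum of $S$ among the admissible pairs with terminal point $z^*:=(T^*,x^*(T^*))$.
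\begin{enumerate}
\item[(a)] The functions $u$ and $p$ are continuous on $[a,T^*)$, and for some $\mu\in\R^n$,
\begin{equation}\label{ELint}
p(t)=\mu\,k(\psi(T^*)-\psi(t))-I^{\a,\psi}_{T^*-}\left(\frac{\partial_2L[x^*]}{\psi'}\right)(t).
\end{equation}
Hence \eqref{EL} holds on $[a,T^*)$, and $I^{1-\a,\psi}_{T^*-}p(t)\to\mu$ as $t\to T^*$.
\item[(b)] The limit $E:=\psi'(T^*)\lim_{t\to T^*}e(t)$ exists and is finite. If $\mu=0$, then $u$ is continuous on $[a,T^*]$ and $E=L[x^*](T^*)$.
\item[(c)] For each $\eta>0$, every $z$ close enough to $z^*$ is the terminal point of an admissible pair whose action is at most
$$S(x^*,T^*)+(E,\mu)\cdot(z-z^*)+\eta|z-z^*|.$$
These pairs tend to $(x^*,T^*)$ as $z\to z^*$.
\end{enumerate}
In particular, every local minimum of $J$ with $T^*<b$ satisfies (a)--(c) and the transversality condition
\begin{equation}\label{TC}
(-E,-\mu)\in\partial g(T^*,x^*(T^*)).
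\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{TC} follows at once from (c). We prove (a)--(c) in five steps.

\medskip\noindent\emph{Step 1: the Euler--Lagrange equation.}
By (H1), $S$ is G\^ateaux differentiable with respect to $u\in L^r(0,T)$, with derivative $p+I^\a_{T-}L_x\in L^q$. This derivative annihilates every $v$ with $I^\a v(T)=0$. So \eqref{ELint} holds a.e., or equivalently
\begin{equation}\label{weak}
\int_0^T(p\cdot v+L_x\cdot I^\a v)\,dt=\mu\cdot I^\a v(T),\qquad v\in L^r(0,T).
\end{equation}
Convexity gives $p\cdot u\ge c|u|^r-C$. Hence $|u|^{r-1}\le C(1+|p|)$ and $|L_x|\le C(1+|u||p|)$.

For $\omega>0$ put $w(s):=\exp(-\omega s)|p(T-s)|$ and $k_\omega(s):=\exp(-\omega s)k(s)$. Then $w\in L^q$, and \eqref{ELint} yields
$$w\le|\mu|k+C+Qw,\qquad Qw:=k_\omega*(Ww),\qquad W(s):=C|u(T-s)|\in L^r.$$
Both the norm of $Q$ on $L^q(0,T)$ and $\sup Q1$ are at most $\|k_\omega\|_q\|W\|_r$. H\"older's inequality also gives
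$$Qk(s)\le Ck(s)\left(s^\g\int_0^1\exp(-q\omega sz)\,z^{\g-1}(1-z)^{\g-1}dz\right)^{1/q}.$$
The bracket tends to zero uniformly on $(0,T]$ as $\omega\to\infty$. For large $\omega$ we thus have $\|Q\|\le\frac12$, $Q1\le\frac12$ and $Qk\le\frac12k$, and iteration gives $w\le2(|\mu|k+C)$. Since $(\a-1)q=\g-1$ and $(\a-1)(q-1)=\g-\a$, it follows that
\begin{equation}\label{growth}
|u|\le Cs^{\g-\a},\qquad|L|+|L_x|\le Cs^{\g-1},\qquad p=s^{\a-1}\left(\frac{\mu}{\Gamma(\a)}+O(s^\g)\right).
\end{equation}
By \eqref{ELint}, $p$ is continuous on $[0,T)$, and so is $u=H_p(t,x,p)$. Moreover $I^{1-\a}_{T-}p(t)=\mu-\int_t^TL_x\,d\tau$. This proves (a).

The function $e$ is continuous on $(0,T)$. Indeed, in the double integral in \eqref{energy}, the region $\tau-\rho<\delta$ contributes $O(\delta^\a)$, locally uniformly in $t$.

In Steps 2--4 we assume $\mu\neq0$. For small $s$ and $|t'-t|\le s/2$, the segment from $p(t)$ to $p(t')$ then lies in a region where $|p|$ is comparable to $s^{\a-1}$, so (H2) applies on it.

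\medskip\noindent\emph{Step 2: regularity near $T$.}
We claim that, for small $s$ and $|t'-t|\le s/2$,
\begin{equation}\label{Lip}
|x(t)-x(t')|\le Cs^{-1}|t-t'|,\qquad|p(t)-p(t')|\le Cs^{\a-2}|t-t'|.
\end{equation}
Write $f\in X_m^\beta$ if $|f(t)|\le Cs^m$ on $[0,T)$ and $|f(t)-f(t')|\le Cs^{m-\beta}|t-t'|^\beta$ for such $t,t'$. Suppose that $x\in X_0^\beta$ and $p\in X_{\a-1}^\beta$, where $0\le\beta\le\sigma$ and $\a+\beta\ne1$. By (H2), $u\in X_{\g-\a}^\beta$ and $L_x\in X_{\g-1}^\beta$. Put $\beta':=\min\{1,\a+\beta\}$.

Fix a small $s$ and let $\chi(\rho):=\chi_0((T-\rho)/s)$, where $\chi_0$ is smooth, is supported in $[1/8,4]$, and equals $1$ on $[1/4,2]$. Consider the interval $[T-3s/2,T-s/2]$. By Theorem \ref{HL} and scaling, $I^\a(\chi u)$ and $I^\a_{T-}(\chi L_x)$ have $C^{\beta'}$ seminorms there of at most $Cs^{\g-\beta'}$ and $Cs^{\g+\a-1-\beta'}$, respectively. On the same interval, the derivatives of $I^\a((1-\chi)u)$ and $I^\a_{T-}((1-\chi)L_x)$ are bounded by
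$$C\int_{2s}^\infty\rho^{\g-2}d\rho=Cs^{\g-1}\qquad\mbox{and}\qquad Cs^{\a-2}\int_0^{s/4}\rho^{\g-1}d\rho=Cs^{\g+\a-2}.$$
Hence $x\in X_0^{\beta'}$ and $p\in X_{\a-1}^{\beta'}$.

Start from $\beta=0$ and repeat the argument, lowering $\beta$ slightly if $\a+\beta=1$. After finitely many steps we may take $\beta=\sigma$. Since $\a+\sigma>\g+\sigma>1$, one more step gives \eqref{Lip}.

\medskip\noindent\emph{Step 3: shifting the time in the Hamiltonian.}
Fix a small $\delta_0>0$. For $\delta\le\delta_0$, let $\Xi_\delta$ be the set of functions $\xi$ with
$$\xi(0)=0,\qquad\xi'\in C_c^\infty(T-\delta,T),\qquad|\xi|\le1,\qquad\int_0^T|\xi'|\,dt\le2.$$
For $\xi\in\Xi_\delta$ and small $\e$, put $\theta(t):=t+\e\xi(t)$. The symbols $O$ and $o$ refer to $\e\to0$ and may depend on $\xi$. For $h\in L^r(0,T)$ we have, uniformly in $t\in[0,T]$,
\begin{align}
I^\a(h\circ\theta^{-1})(\theta(t))&=\int_0^tk(t-\rho)\left(1+\e\frac{\xi(t)-\xi(\rho)}{t-\rho}\right)^{\a-1}(1+\e\xi'(\rho))h(\rho)\,d\rho\notag\\
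&=I^\a h(t)+\e Kh(t)+O(\e^2\|h\|_r).\label{kernel}
\end{align}
Here
$$Kh(t):=I^\a(\xi'h)(t)+\int_0^tk'(t-\rho)(\xi(t)-\xi(\rho))h(\rho)\,d\rho$$
defines a bounded operator from $L^r$ to $L^\infty$. Set
$$v_\e:=H_p(\theta,x,p)-H_p(t,x,p),\qquad D_\e:=\int_0^T[H(\theta,x,p)-H(t,x,p)]\,dt,$$
where $\theta$, $x$ and $p$ are evaluated at $t$. By (H2), $|v_\e|\le C|\e|^\sigma s^{\g-\a}$, so $\|v_\e\|_r\to0$. We claim that, with $\kappa:=\sigma+\g-1>0$ and with $C_0$ independent of $\delta$ and $\xi$,
\begin{equation}\label{shift}
\|I^\a v_\e\|_\infty=O(\e),\qquad|D_\e|\le C_0\delta^\kappa|\e|+o(\e).
\end{equation}

Let $(F,m)$ be either $(H,\g-1)$ or $(H_p,\g-\a)$, and put $\beta:=m+\sigma\in(0,\sigma)$. For $T-2\delta_0\le t<T$ define
$$G(\tau,t):=F(\tau,x(t),p(t))-F(T,x(t),p(t)).$$
Then $G(T,t)=0$. By (H2) and \eqref{Lip}, for $|t-t'|\le s/2$,
\begin{equation}\label{G}
|G(\tau,t)-G(\tau',t)|\le Cs^m|\tau-\tau'|^\sigma,\qquad|G(\tau,t)-G(\tau,t')|\le C|\tau-T|^\sigma s^{m-1}|t-t'|.
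\end{equation}
Put $w(t):=G(t,t)$ for $t<T$ and $w(t):=0$ for $t\ge T$. Then $|w(t)|\le Cs^\beta$ for $t<T$. Also $w\in C^\beta$: use \eqref{G} when $|t-t'|\le s/2$, and the bound on $|w|$ otherwise. Extend $w$ to a function in $C^\beta[0,b]$ with $w(0)=0$. For $T-\delta\le t<T$ we have
\begin{equation}\label{key}
\big|F(\theta,x,p)-F(t,x,p)-w(\theta)+w(t)\big|=|G(\theta,t)-w(\theta)|\le C|\e|s^{\beta-1}.
\end{equation}
If $s\ge2|\e|$, this is the second inequality in \eqref{G}. If $s<2|\e|$, it follows from $|G(\theta,t)|\le Cs^m|\e|^\sigma$ and $|w(\theta)|\le C|\e|^\beta$. The constant does not depend on $\delta$ or $\xi$. For $t\le T-\delta$ we have $\theta=t$, and the left side of \eqref{key} is zero.

For $F=H$ we have $\beta=\kappa$, and the right side of \eqref{key} has integral at most $C\delta^\kappa|\e|$ over $(T-\delta,T)$. Moreover,
$$\left|\int_0^T(w\circ\theta-w)\,dt\right|=\left|\int_T^{\theta(T)}w\,dt-\e\int_0^T\xi'\,(w\circ\theta)\,dt\right|\le C|\e|^{1+\kappa}+C|\e|(\delta+|\e|)^\kappa.$$
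This proves the bound on $D_\e$.

For $F=H_p$ we have $\a+\beta=\g+\sigma>1$. So $I^\a(s^{\beta-1})$ is bounded, and $I^\a w$ is Lipschitz by Theorem \ref{HL}. Formula \eqref{kernel} with $h=w\circ\theta$ gives
$$I^\a(w\circ\theta-w)=(I^\a w)\circ\theta-I^\a w+O(\e)=O(\e).$$
Together with \eqref{key}, this completes the proof of \eqref{shift}.

\medskip\noindent\emph{Step 4: moving the terminal point.}
Put $T_\e:=\theta(T)$, $u_\e:=(u+v_\e)\circ\theta^{-1}$ and $x_\e:=x_a+I^\a u_\e$. Then $(x_\e,T_\e)\to(x,T)$. By \eqref{kernel} and \eqref{shift}, uniformly on $[0,T]$,
$$y_\e:=x_\e\circ\theta-x=I^\a v_\e+\e Ku+o(\e)=O(\e).$$
Since $u+v_\e=H_p(\theta,x,p)$, Legendre duality gives $L(\theta,x,u+v_\e)=p\cdot(u+v_\e)-H(\theta,x,p)$. Dominated convergence, with majorant $Cs^{\g-1}$, now yields
\begin{align*}
S(x_\e,T_\e)&=\int_0^T(1+\e\xi')L(\theta,x+y_\e,u+v_\e)\,dt\\
&=S(x,T)+\int_0^T\big(\e\xi'L[x]+p\cdot v_\e+L_x\cdot y_\e\big)\,dt-D_\e+o(\e).
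\end{align*}
By Fubini's theorem, $Ku(t)=I^\a(\xi'u)(t)+\int_0^t\xi'(\tau)M_\tau(t)\,d\tau$. Applying \eqref{weak} to $v_\e$ and to $\xi'u$, we obtain
\begin{equation}\label{var}
S(x_\e,T_\e)=S(x,T)+\mu\cdot(x_\e(T_\e)-x(T))+\e\int_0^T\xi'e\,dt-D_\e+o(\e).
\end{equation}

To reach a given point $y$ at time $T_\e$, add to $u_\e$ the constant
$$c:=\Gamma(\a+1)T_\e^{-\a}(y-x_\e(T_\e))=O(|\e|+|y-x(T)|).$$
By (H1) and Vitali's theorem, the gradient of the action with respect to $c$ converges, as $(\e,c)\to0$, to $\int_0^T(p+L_x\,t^\a/\Gamma(\a+1))\,dt$. By \eqref{weak}, this equals $\mu T^\a/\Gamma(\a+1)$. So the correction changes the action by $\mu\cdot(y-x_\e(T_\e))+o(|c|)$. The corrected pair has terminal point $(T+\e\xi(T),y)$, and its action is at most
\begin{equation}\label{var2}
S(x,T)+\mu\cdot(y-x(T))+\e\int_0^T\xi'e\,dt+C_0\delta^\kappa|\e|+o(|\e|+|y-x(T)|).
\end{equation}

First take $\xi(T)=0$ and $y=x(T)$. Minimality, for both signs of $\e$, gives $|\int_0^T\xi'e\,dt|\le C_0\delta^\kappa$. Letting $\xi$ approach the indicator of $[t_1,t_2]\subset(T-\delta,T)$, we get $|e(t_1)-e(t_2)|\le C_0\delta^\kappa$. Hence the limit $E$ exists, and $|e-E|\le C_0\delta^\kappa$ on $(T-\delta,T)$. Next take $\xi$ nondecreasing with $\xi(T)=1$, and choose $\delta$ with $2C_0\delta^\kappa<\eta$. Then \eqref{var2} gives (c).

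\medskip\noindent\emph{Step 5: the case $\mu=0$.}
By Step 1, $p$, $u$ and $L_x$ are bounded. So $p$ and $u$ are continuous on $[0,T]$, and $p(T)=0$. As $|M_t(\tau)|\le C(\tau-t)^{\a-1}$, we get $E=L[x](T)$.

Extend $u$ by the constant $u(T)$ beyond $T$, and extend $x$ accordingly. Then $x(T+\e)-x(T)=o(|\e|^\a)$. This is clear for smooth $u$, and it follows for continuous $u$ by density and the bound $|I^\a h(t)-I^\a h(t')|\le C\|h\|_\infty|t-t'|^\a$. On the last interval of length $|\e|$ in $[0,T+\e]$, add to $u$ the constant $\Gamma(\a+1)|\e|^{-\a}(x(T)-x(T+\e))=o(1)$. The new pair has terminal point $(T+\e,x(T))$ and action $S(x,T)+\e L[x](T)+o(\e)$. Adding a constant $c$ as in Step 4 gives (c).
\end{proof}

For $g=0$, condition \eqref{TC} reads $\mu=0$ and $L[x^*](T^*)=0$, as in \cite{Almeida}. For a $C^1$ terminal curve $x(T)=\varphi(T)$, it reads $E+\mu\cdot\varphi'(T^*)=0$.

\subsection{Finite parts and resonant orders}\label{sec:fp}

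We now ask in what sense \eqref{classical} survives when $\mu\neq0$.

\begin{definition}
Suppose that $F(t)=F(T)+\sum_ic_i(T-t)^{\l_i}-d\,(T-t)+o(T-t)$ as $t\uparrow T$, with finitely many $\l_i\in(0,1)$. The number $d$ is then unique. It is the Hadamard finite part of $F'$ at $T$.
\end{definition}

We denote by $\fp(L-\mu\cdot{x^*}')(T^*)$ this number for $F(t)=\int_a^tL[x^*]\,d\tau-\mu\cdot x^*(t)$ and $T=T^*$. We need one more hypothesis.
\begin{enumerate}
\item[(H3)] There are $q=q_1>\dots>q_m\ge0$, a number $\eta_0>0$, and smooth functions $H_j$ on $\R^n\times(\R^n\setminus\{0\})$, positively homogeneous of degree $q_j$ in $p$, such that $R:=H(T^*,\cdot,\cdot)-\sum_jH_j$ satisfies
$$|R|+|R_x|+|p||R_p|\le C|p|^{-\eta_0}$$
for $x$ near $x^*(T^*)$ and large $|p|$.
\end{enumerate}
Put $\g_j:=1-(1-\a)q_j$. Let $\Lambda$ be the finite set of numbers in $(0,1]$ that are sums of one or more $\g_j$, repetitions allowed. Its least element is $\g$. We call $\a$ \emph{resonant} if $\l\in\Lambda$ and $1-\l\in\Lambda$ for some $\l$. Finally, put
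$$\Phi(\l):=\frac{\Gamma(\l)}{\Gamma(\l+\a)}.$$

\begin{theorem}\label{teo:fp}
In the setting of Theorem \ref{teo:main}, assume (H3) and $\mu\ne0$. With $s=\psi(T^*)-\psi(t)$ and some $\nu>0$, there are expansions
\begin{equation}\label{exp}
\LD x^*(t)=\sum_{\l\in\Lambda}u_\l s^{\l-\a}+O(s^{1+\nu-\a}),\qquad\frac{\partial_2L[x^*](t)}{\psi'(t)}=\sum_{\l\in\Lambda}\ell_\l s^{\l-1}+O(s^\nu).
\end{equation}
Their coefficients are determined by $\a$, $\psi'(T^*)$, $\mu$ and finitely many derivatives of the $H_j$ at one point. The finite part exists, and
\begin{equation}\label{anomaly}
\fp(L-\mu\cdot{x^*}')(T^*)=E+\mathcal A,\qquad\mathcal A:=\psi'(T^*)\sum_{\l\in\Lambda,\ 1-\l\in\Lambda}(\l+\a-1)\Phi'(\l)\,\ell_\l\cdot u_{1-\l}.
\end{equation}
In particular, $\mathcal A=0$ if $\a$ is not resonant. At a local minimum of $J$ where $g$ is differentiable,
$$\fp(L-\mu\cdot{x^*}')(T^*)+\partial_1g=\mathcal A,\qquad\mu+\partial_2g=0.$$
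\end{theorem}

\begin{proof}
The normalization preserves (H3) and the degrees $q_j$. It is also compatible with finite parts, because
$$(\psi(T)-\psi(t))^\l=\psi'(T)^\l(T-t)^\l+O((T-t)^{\l+\sigma})$$
and $\l+\sigma>1$ for $\l\ge\g$. So let $\psi(t)=t$. Coefficients with index outside $\Lambda$ are taken to be zero.

\medskip\noindent\emph{Step 1: fractional integrals of powers.}
For $0<\l<1$,
\begin{equation}\label{beta}
\int_0^\infty[k(\rho-1)-k(\rho)]\rho^{\l-\a}d\rho=\frac{\Gamma(-\l)}{\Gamma(\a-\l)}.
\end{equation}
Indeed, the integral over $(1,\infty)$ is analytic for $\operatorname{Re}\l<1$. For $\l<0$, the beta integral shows that it equals the right side plus $1/(\l\Gamma(\a))$. The integral over $(0,1)$ is $-1/(\l\Gamma(\a))$.

Put $\Delta f(s):=\int_0^T[k(\rho-s)-k(\rho)]f(\rho)\,d\rho$, so that $x(T-s)-x(T)=\Delta[u(T-\cdot)](s)$. Scaling and \eqref{beta} give, for $\l,\nu\in(0,1)$,
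\begin{align}
\Delta[\rho^{\l-\a}](s)&=\frac{\Gamma(-\l)}{\Gamma(\a-\l)}s^\l+s\int_T^\infty k'(\rho)\rho^{\l-\a}d\rho+O(s^2),\label{D1}\\
\Delta f(s)&=O(s^\l)\quad\mbox{if }|f|\le C\rho^{\l-\a},\label{D2}\\
\Delta f(s)&=-s\int_0^Tk'f\,d\rho+O(s^{1+\nu})\quad\mbox{if }|f|\le C\rho^{1+\nu-\a}.\label{D3}
\end{align}
The last formula uses the finiteness of $\int_0^\infty|k(\rho-1)-k(\rho)+k'(\rho)|\rho^{1+\nu-\a}d\rho$. We also have
\begin{equation}\label{D4}
I^\a_{T-}(s^{\l-1})=\Phi(\l)s^{\l+\a-1},\qquad\l>0.
\end{equation}

\medskip\noindent\emph{Step 2: the expansions.}
Choose $0<\nu<\min\{\g,\kappa,(1-\a)\eta_0\}$ so that no sum of the $\g_j$ lies in $(1,1+\nu]$. Put $Y:=(x,s^{1-\a}p)$. By \eqref{growth}, $Y\to Y_0:=(x(T),\mu/\Gamma(\a))$, and the $H_j$ are smooth near $Y_0$. Freezing the time by (H2) and then using (H3), we get
\begin{equation}\label{system}
\big(sH,\,-sL_x,\,s^\a u\big)=\sum_{j=1}^ms^{\g_j}\big(H_j,\,\partial_xH_j,\,\partial_pH_j\big)(Y)+O(s^{1+\nu}).
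\end{equation}
Suppose that, for some $c\in[0,1)$,
$$Y=Y_0+\sum_{\l\in\Lambda,\,\l<c}Y_\l s^\l+O(s^c).$$
This is true for $c=0$. By Taylor's formula, the left side of \eqref{system} then has an expansion in the powers $s^\l$, $\l\in\Lambda$, with remainder $O(s^{\min\{c+\g,1+\nu\}})$. Insert it in $x=x_a+I^\a u$ and in \eqref{ELint}. By \eqref{D1}, \eqref{D2} and \eqref{D4}, the expansion of $Y$ holds for every $c'<1$ with $c'\le c+\g$, and
\begin{equation}\label{rec}
Y_\l=\left(\frac{\Gamma(-\l)}{\Gamma(\a-\l)}u_\l,\ -\Phi(\l)\ell_\l\right).
\end{equation}
After finitely many steps we reach $c=1+\nu-\g<1$. Then \eqref{system} gives \eqref{exp} and a similar expansion of $H$. Equations \eqref{system} and \eqref{rec} determine the coefficients recursively.

By \eqref{ELint} and \eqref{D4}, $p=\mu k(s)-\sum_{\l\in\Lambda}\Phi(\l)\ell_\l s^{\l+\a-1}+O(s^{\a+\nu})$. Therefore
$$p\cdot u=\sum_{\l\in\Lambda}\pi_\l s^{\l-1}+O(s^\nu),\qquad L=p\cdot u-H=\sum_{\l\in\Lambda}L_\l s^{\l-1}+O(s^\nu),$$
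where
\begin{equation}\label{pi}
\pi_1=\frac{\mu\cdot u_1}{\Gamma(\a)}-\sum_{0<\l<1}\Phi(\l)\,\ell_\l\cdot u_{1-\l}.
\end{equation}

\medskip\noindent\emph{Step 3: the constant term of the energy.}
Write $f\simeq h$ if $f-h$ is a finite linear combination of negative powers of $s$, plus $o(1)$. Put
$$\phi(\rho):=\mu\cdot u(T-\rho)-\sum_{\l\in\Lambda}\mu\cdot u_\l\,\rho^{\l-\a},\qquad
d:=\int_0^Tk'\phi\,d\rho-\sum_{\l<1}\mu\cdot u_\l\int_T^\infty k'(\rho)\rho^{\l-\a}d\rho.$$
Then $|\phi|\le C\rho^{1+\nu-\a}$ on $(0,T]$, and
\begin{equation}\label{M}
\mu\cdot M_t(T)=\int_s^Tk'(\rho)\,\mu\cdot u(T-\rho)\,d\rho\simeq d+\frac{\mu\cdot u_1}{\Gamma(\a-1)}\log\frac Ts.
\end{equation}

The double integral in \eqref{energy} is
$$B(s):=\int_0^s\!\!\int_s^Tk'(\rho-\tau)\,L_x(T-\tau)\cdot u(T-\rho)\,d\rho\,d\tau.$$
For $\l>0$ and $0<\l'<1$, scaling gives
$$\int_0^s\!\!\int_s^Tk'(\rho-\tau)\tau^{\l-1}\rho^{\l'-\a}\,d\rho\,d\tau=c(\l,\l')s^{\l+\l'-1}+O(s^\l),$$
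where $c(\l,\l')$ is the absolutely convergent integral of the same function over $0<\tau<1<\rho$. Keep in \eqref{exp} only the terms with $\l<1$. The remainders are $O(1)$ for $L_x$ and $O(\rho^{1-\g/2-\a})$ for $u$. By the last formula and \eqref{growth}, they contribute $O(s^{\g/2})$ to $B$. Hence
\begin{equation}\label{B}
B(s)\simeq\sum_{0<\l<1}c(\l,1-\l)\,\ell_\l\cdot u_{1-\l}.
\end{equation}
The substitution $\tau=\rho z$ gives
\begin{equation}\label{c}
c(\l,1-\l)=-\int_0^1z^{\l-1}k'(1-z)\log z\,dz=-\frac d{d\l}\frac{\Gamma(\l)}{\Gamma(\l+\a-1)}=-\Phi(\l)-(\l+\a-1)\Phi'(\l).
\end{equation}
For the middle equality, differentiate $\int_0^1z^{\l-1}(1-z)^{\beta-1}dz/\Gamma(\beta)=\Gamma(\l)/\Gamma(\l+\beta)$ in $\l$. Both sides of the resulting identity are analytic for $\operatorname{Re}\beta>-1$, so we may take $\beta=\a-1$.

By Theorem \ref{teo:main}(b), $e=L-p\cdot u+B-\mu\cdot M_t(T)$ has the finite limit $E$. So its logarithmic term vanishes, that is, $\mu\cdot u_1=0$, and $E$ is its constant term. From \eqref{pi}--\eqref{c},
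$$E=L_1-d+\sum_{0<\l<1}\big(\Phi(\l)+c(\l,1-\l)\big)\ell_\l\cdot u_{1-\l}=L_1-d-\mathcal A.$$
Since $\mu\cdot u_1=0$, formulas \eqref{D1} and \eqref{D3} show that $\mu\cdot(x(t)-x(T))$ is a combination of powers $s^\l$, $\l<1$, plus $-ds+o(s)$. Likewise, $\int_t^TL\,d\tau$ is such a combination plus $L_1s+o(s)$. Thus the finite part exists and equals $L_1-d$, which proves \eqref{anomaly}. The last assertion follows from \eqref{TC}.
\end{proof}

By (H1), $H_1>0$, so Euler's identity for homogeneous functions gives $u_\g\neq0$. Hence $L[x^*](t)\to\infty$, and $|x^*(t)-x^*(T^*)|$ is comparable to $(T^*-t)^\g$. The finite part is therefore needed whenever (H3) holds and $\mu\ne0$.

\begin{corollary}\label{cor}
Let $L$ have one of the forms
$$\tfrac12A(t,x)u\cdot u+B(t,x)\cdot u+U(t,x)\quad(r=2,\ \a>\tfrac12),\qquad\tfrac1r\big(A(t,x)u\cdot u\big)^{r/2}+U(t,x)\quad(\a r>1),$$
with $A$ symmetric and positive definite. Suppose that the coefficients are smooth in $x$. Suppose also that $\psi'$, the coefficients and their $x$-derivatives are $C^\sigma$ in $t$, locally uniformly in $x$, for some $\sigma\in(1-\g,1)$. If $1/\g$ is not an integer, then every local minimum of $J$ with $T^*<b$ satisfies
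\begin{equation}\label{naive}
\big(-\fp(L-\mu\cdot{x^*}')(T^*),\,-\mu\big)\in\partial g(T^*,x^*(T^*)).
\end{equation}
If $1/\g$ is an integer, then \eqref{naive} fails at a global minimum of a scalar autonomous problem of the same form. For $r=2$, the exceptional orders are $\a=(N+1)/(2N)$, $N\ge2$.
\end{corollary}

\begin{proof}
The Hamiltonians are $\frac12A^{-1}(p-B)\cdot(p-B)-U$ and $\frac1q(A^{-1}p\cdot p)^{q/2}-U$, so (H1)--(H3) hold. In the second case the $\g_j$ are $\g$ and $1$, and resonance means that $1/\g$ is an integer. In the first case they are $\g=2\a-1$, $\a$ and $1$. Resonance then means $i\g=1$ or $i\g+\a=1$ for some integer $i\geq1$, and the latter equation is $(2i+1)\g=1$. So again resonance means that $1/\g$ is an integer.

Now \eqref{naive} follows from Theorems \ref{teo:main} and \ref{teo:fp} if $\mu\ne0$, and from Theorem \ref{teo:main} alone if $\mu=0$. The counterexamples are given in Example \ref{ex:res}.
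\end{proof}

\subsection{Sufficient conditions}\label{sec:suff}

The next result shows that minimizers exist in our class and that, for $C^1$ terminal data, the quantity $E$ also provides a sufficient condition. The existence part is the usual direct method; see \cite{BOT} for a fixed-time fractional version.

\begin{theorem}\label{teo:suff}
Assume (H1), with $L\ge c|u|^r-C$ uniformly for all $x\in\R^n$. Let $g$ be lower semicontinuous and bounded below.
\begin{enumerate}
\item[(a)] The value $V(T):=\inf_xJ(x,T)$ is attained whenever it is finite, and $V$ is lower semicontinuous on $(a,b]$.
\item[(b)] Assume also (H2). Let $g(T,y)=g_0(T,y)$ for $y\in\varphi(T)+Z$ and $g=+\infty$ otherwise, where $g_0$ and $\varphi$ are $C^1$ and $Z\neq\emptyset$ is closed. For each $T$ in an interval $I\subset(a,b)$, choose a minimizer $x_T$ of $J(\cdot,T)$. With $E_T$ and $\mu_T$ given by Theorem \ref{teo:main}, put
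$$D(T):=E_T+\partial_1g_0+(\mu_T+\partial_2g_0)\cdot\varphi'(T),$$
where the derivatives of $g_0$ are taken at $(T,x_T(T))$. Let $T^*\in I$. If $(T-T^*)D(T)\ge0$ on $I$, then $(x_{T^*},T^*)$ minimizes $J$ among all admissible pairs with $T\in I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T_j\to T>0$, with $J(x_j,T_j)$ bounded above. The derivatives $u_j$ are bounded in $L^r$, so a subsequence converges weakly to some $u$. Since $k\in L^q$, the $x_j$ are equicontinuous, and they converge uniformly to $x=x_a+I^\a u$. Integrals with a continuous nonnegative integrand, convex in $u$, are lower semicontinuous under this convergence \cite[Chapter 3]{Dacorogna}. Apply this to $L+C$ on $[0,T-\eta]$ and let $\eta\to0$. We get $J(x,T)\le\liminf J(x_j,T_j)$, which proves (a).

For (b), apply Theorem \ref{teo:main}(c) with $z=(T',x_T(T)+\varphi(T')-\varphi(T))$. It gives
$$V(T')\le V(T)+D(T)(T'-T)+o(|T'-T|).$$
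Let $T_1\in I$, $T_1<T^*$, and $\eta>0$. The function $V(T)-\eta T$ attains its minimum on $[T_1,T^*]$. By the last inequality it cannot do so at a point $T<T^*$. Letting $\eta\to0$, we obtain $V(T^*)\le V(T_1)$. The case $T_1>T^*$ is symmetric.
\end{proof}

\subsection{Examples}\label{sec:ex}

In the examples $n=1$, $a=0$ and, unless stated otherwise, $\psi(t)=t$. The terminal value of $x$ is prescribed and $T$ is free, so \eqref{TC} reads $E=0$.

\begin{example}\label{ex:basic}
Let $L=|u|^r/r+c$ with $c>0$, $x(0)=0$ and $x(T)=1$. Equation \eqref{ELint} gives $u=(\mu k(T-t))^{q-1}$, where $\mu^{1-q}=\int_0^Tk^q\,ds$. The Hamiltonian $\mu^qk(s)^q/q-c$ is unbounded, but
$$e(t)=c-\frac{\mu^q}qk(s)^q-\mu^q\int_s^Tk'k^{q-1}\,d\rho=c-\frac{\mu^q}qk(T)^q$$
is constant. For $r=2$, the equation $E=0$ gives
$$T^*=\left(\frac{(2\a-1)\Gamma(\a)}{\sqrt{2c}}\right)^{1/\a}.$$
By Theorem \ref{teo:suff}, this is the optimal time when $b>T^*$. By Theorem \ref{teo:C1}, the problem has no $C^1$ local minimum with $0<T<b$.
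\end{example}

\begin{example}[The H\"older threshold is sharp]
Let $b=3/2$, $m(t):=1-(t-1)_+^{1-\g}$ and
$$L=\frac{m(t)^{1-r}}r|u|^r+c,\qquad x(0)=0,\qquad x(T)=1.$$
Then $H=m(t)|p|^q/q-c$. Hypotheses (H1) and (H3) hold, and the bounds in (H2) hold with $\sigma=1-\g$. By H\"older's inequality, $V(T)=N(T)^{1-r}/r+cT$, where
$$N(T):=\int_0^Tm(t)k(T-t)^q\,dt=\frac1{\Gamma(\a)^q}\left(\frac{T^\g}\g-\Gamma(2-\g)\Gamma(\g)\,(T-1)_+\right).$$
Thus $V'(1-)<V'(1+)$. For all $c$ in an open interval we have $V'(1-)<0<V'(1+)$, and then $T^*=1$ gives a local minimum of $J$. On $[0,1]$ the Lagrangian and the minimizer are those of Example \ref{ex:basic}. Hence $E$ exists, and
$$E=c-\frac{\mu^q}qk(1)^q=V'(1-)<0.$$
So \eqref{TC} fails for $\sigma=1-\g$.

The roughness may instead be placed in $\psi$. Take $L=|u|^r/r+c$, and let $\psi$ be the inverse of $\tau\mapsto\int_0^\tau m^{1-r}\,dt$. Then $\psi'\in C^{1-\g}$, $\psi(t)=t$ on $[0,1]$, and $V(T)=N(\psi(T))^{1-r}/r+cT$ has the same corner.
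\end{example}

\begin{example}[The correction at resonance]\label{ex:res}
Suppose that $\g=1/N$ with an integer $N\ge2$. Choose a smooth $m:\R\to[1/2,2]$ with $m(x)=1+x^{N-1}$ near $0$, and let
$$L=\frac{m(x)^{1-r}}r|u|^r+1,\qquad x(0)=-1,\qquad x(T)=0.$$
We have $V(T)\ge T$. Also $V(T)\to\infty$ as $T\to0$, because $1\le\|k\|_{L^q(0,T)}\|u\|_r$. By Theorem \ref{teo:suff}(a), for large $b$ there is a global minimum with $T^*<b$, and it satisfies $E=0$. Moreover $\mu\ne0$, since otherwise $u(T^*)=0$ and $E=L[x^*](T^*)=1$.

Here $H=m(x)|p|^q/q-1$. Put $P:=\mu/\Gamma(\a)$. By \eqref{system} and \eqref{rec}, $u_\g=|P|^{q-2}P$ and $x^*(t)\sim x_\g s^\g$, where
$$x_\g:=\frac{\Gamma(-\g)}{\Gamma(\a-\g)}u_\g\ne0.$$
Near $T^*$ we have $L_x=-(N-1)x^{N-2}|p|^q/q$. Hence $\ell_\l=0$ for $\l<1-\g$, and $\ell_{1-\g}=-(N-1)x_\g^{N-2}|P|^q/q$. Only the term $\l=1-\g$ remains in \eqref{anomaly}, so
$$\fp(L-\mu{x^*}')(T^*)=-\frac{N-1}q\,(\a-\g)\,\Phi'(1-\g)\,x_\g^{N-2}\,|P|^{2q-2}P.$$
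The digamma function $\Psi$ is strictly increasing, so $\Phi'(\l)=\Phi(\l)(\Psi(\l)-\Psi(\l+\a))<0$. Since $\g<\a$, the finite part is not zero, and \eqref{naive} fails. For instance, when $r=2$ and $\a=3/4$, the minimizer satisfies
$$\fp(L-\mu{x^*}')(T^*)=\frac{\sqrt\pi\,(8-\pi-2\log2)}{4\,\Gamma(1/4)}\left(\frac\mu{\Gamma(3/4)}\right)^3\neq0.$$
\end{example}

\end{document}
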